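# Exact Convergence Conditions for Convex Optimization with Quasi-Nonexpansive Random Operators and State-Dependent Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of a convex function over the fixed-value point set of a quasi-nonexpansive random operator. This problem includes distributed optimization over random networks with state-dependent weights. Alaviani and Kelkar state that a gradient algorithm solves it, almost surely and in mean square, once the relevant operators occur infinitely often. We show that this fails even for two agents, and we determine the condition that is needed. The condition is scalar and involves only the step sizes and the switching law. It is *sufficient* in every Hilbert space, without strong convexity or differentiability. For finitely many modes it is also *necessary*, whatever the law. Under stationary switching, recurrence gives mean square convergence for all admissible step sizes, while nonincreasing steps $\alpha_t$ guarantee almost sure convergence exactly when $\alpha_t=O(1/t)$. We also give explicit necessary and sufficient conditions for mean square convergence under independent switching, and for both kinds of convergence on state-dependent networks.

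## 1 Introduction

In many multi-agent systems, links appear at random and their weights depend on the agents' states. Consensus can then be expressed as a common fixed point constraint for a random operator. This formulation was developed by Alaviani and Elia [2, 3] and extended to quasi-nonexpansive random operators by Alaviani and Kelkar [1]. Their algorithm is a relative of the hybrid steepest descent method [4].

Convergence results in this area usually restrict the switching. Cegielski, Reich and Zalas [5] treat regular sequences of quasi-nonexpansive operators and controls with bounded return times. Madariaga [6] proves almost sure and mean square convergence of a different method for best approximation with i.i.d. operators. For networks, Lobel, Ozdaglar and Feijer [7] study state-dependent link probabilities. Aghajan and Touri [8] assume connectivity in conditional expectation over windows of fixed length, and Redder, Ramaswamy and Karl [9] assume mixing. These works give sufficient conditions.

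The main theorem of [1] asks only that the operators defining the constraint occur infinitely often. That statement is incorrect (Example 1). The question is therefore *for which switching laws and step sizes the algorithm converges*. To our knowledge, no necessary and sufficient condition was known.

This paper answers the question for the unchanged algorithm.

- Theorems 1 and 2 characterize almost sure and mean square convergence under an *arbitrary* switching law. Their sufficiency parts relax strong convexity, which [1] poses as an open problem. They also allow nonsmooth costs, every $\beta>0$, and a continuum of modes.
- Theorems 3 and 4 evaluate the condition for the independent and stationary laws named in [1, Remark 3]. The stationary result needs no mixing or moment assumption, and its step size threshold is sharp.
- Theorem 5 and Corollary 1 give a simpler exact condition in finite dimension, valid for each individual network.

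Several tools are borrowed. Measuring time by accumulated step size is standard in stochastic approximation [10]. Appendix D uses the classical derivation of Hardy inequalities from positive solutions (see [11]). Appendix F adapts the trapping argument of Elsner, Koltracht and Neumann [12]. The threshold in Theorem 4 parallels the behavior of moving ergodic averages [13].

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

*Notations:* $\mathcal H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $\partial f$ is the subdifferential of $f$. The indicator of an event is $\mathbf 1\{\cdot\}$, and $E$ denotes expectation.

## 2 Preliminaries

Let $\Omega^*$ be a measurable space, whose elements we call *modes*. When $\Omega^*$ is finite, all its subsets are measurable. Let $T:\Omega^*\times\mathcal H\to\mathcal H$.

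**Definition 1.** The *fixed-value point set* of $T$ is $F=\{z: T(a,z)=z\text{ for all }a\in\Omega^*\}$ [2]. We call $T$ *quasi-nonexpansive* if $F\ne\emptyset$ and
$$\|T(a,x)-z\|\le\|x-z\|\qquad(a\in\Omega^*,\ x\in\mathcal H,\ z\in F).\tag{1}$$

For fixed $a$ and $x$, the points $z$ satisfying the inequality in (1) form a closed convex set. Taking $x=z$ shows that the intersection of these sets is $F$. Thus $F$ is closed and convex.

**Definition 2.** A nonempty set $A\subseteq\Omega^*$ *rejects* $x\in\mathcal H$ if there are no sequences $a_n\in A$ and $y_n\rightharpoonup x$ with $\|y_n-T(a_n,y_n)\|\to0$.

A continuous convex function on $\mathcal H$ is subdifferentiable and weakly lower semicontinuous. If it is coercive, it attains its minimum on every nonempty closed convex set [14].

**Lemma 1** [15, Ch. 3]. *An irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse.*

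**Lemma 2** (Birkhoff; see [16]). *If $\{X_t\}$ is bounded and stationary, then $t^{-1}\sum_{s<t}X_s$ converges almost surely to a random variable with mean $E[X_0]$.*

## 3 Problem Formulation

Consider $m$ agents with private convex costs $f_i:\mathbb R^d\to\mathbb R$. They seek to solve
$$\min_x\ f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_m.\tag{2}$$
A mode $a$ is a communication graph, and $\mathcal W(a,x)$ is its weight matrix at state $x$.

**Assumption 1** (used only for networks). *The set $\Omega^*$ consists of finitely many digraphs whose union is strongly connected. Each $\mathcal W(a,x)$ is doubly stochastic and continuous in $x$. For $i\ne j$, $\mathcal W_{ij}(a,x)>0$ exactly when $j\to i$ is an arc of $a$.*

Put $T(a,x)=(\mathcal W(a,x)\otimes I_d)x$. Double stochasticity gives $\|\mathcal W(a,x)\|_2\le1$ and
$$\langle x,x-T(a,x)\rangle=\tfrac12\sum_{i,j}\mathcal W_{ij}(a,x)\|x_i-x_j\|^2 .$$
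Hence $z$ is fixed by $T(a,\cdot)$ exactly when it is constant on each connected component of $a$, with directions ignored. Such a $z$ satisfies $(\mathcal W(a,x)\otimes I_d)z=z$ for every $x$. The inequality in (1) therefore holds for every fixed point $z$ of $T(a,\cdot)$, and $F$ is the consensus subspace. So (2) is a case of the following problem from [1].

**Problem 1.** *Given a convex $f:\mathcal H\to\mathbb R$ and a quasi-nonexpansive $T$, minimize $f$ over $F$.*

We write $f^*$ for the optimal value and $S$ for the solution set.

## 4 Algorithm and Its Convergence

Let $\omega_0,\omega_1,\dots$ be random modes with an arbitrary joint law. The algorithm of [1] is
$$x_{t+1}=\alpha_t(x_t-\beta g_t)+(1-\alpha_t)\big((1-\eta)x_t+\eta T(\omega_t,x_t)\big),\qquad g_t\in\partial f(x_t).\tag{3}$$
Throughout, $\beta>0$, $\eta\in(0,1)$, and the deterministic steps satisfy
$$\alpha_t\in[0,1],\qquad \alpha_t\to0,\qquad \textstyle\sum_t\alpha_t=\infty .$$
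The initial point and the subgradient selection are deterministic. We assume that $x_t$ is a measurable function of $\omega_0,\dots,\omega_{t-1}$, which is automatic for finite $\Omega^*$.

We say that (3) *converges* if $\operatorname{dist}(x_t,S)\to0$. When the solution is unique, this is norm convergence to it.

**Assumption 2.** *The function $f$ is convex, continuous and coercive. Moreover:*

*(i) for some $K$, $\|g\|^2\le K(1+f(x)-\inf f)$ whenever $g\in\partial f(x)$;*

*(ii) if $y_n\rightharpoonup y$ and $f(y_n)\to f(y)$, then $y_n\to y$.*

The costs in [1] satisfy Assumption 2: a Lipschitz gradient gives (i), and strong convexity gives coercivity and (ii). In finite dimension (ii) always holds. Every coercive convex function there that is Lipschitz, or has a Lipschitz gradient, is thus allowed.

**Assumption 3.** *There is a nonempty countable family $\mathcal K$ of nonempty measurable subsets of $\Omega^*$ such that each $x\notin F$ is rejected by some $A\in\mathcal K$.*

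**Remark 1.** Suppose, as in [1], that a countable set $\tilde K$ of modes determines $F$. If $I-T(a,\cdot)$ is demiclosed at zero for $a\in\tilde K$, then the singletons of $\tilde K$ form a suitable $\mathcal K$. If instead $\dim\mathcal H<\infty$, $\Omega^*$ is a separable metric space and $T$ is jointly continuous, then any countable base of nonempty open sets is suitable. In that case no single mode needs to recur.

No closedness hypothesis appears in the main theorem of [1], but one is needed even for a single mode. On $\mathbb R$, let $T(x)=x/2$ for $x>0$ and $T(x)=-1$ otherwise. Then (1) holds with $F=\{-1\}$. For $f(x)=(x-1)^2/2$ and $\beta=x_0=1$, all iterates are positive.

We now define the condition that replaces "infinitely often". Set $n_0=0$, and let $n_{k+1}$ be the least integer for which the *block* $I_k=\{n_k,\dots,n_{k+1}-1\}$ has total step size at least $1$. Thus $1\le\sum_{t\in I_k}\alpha_t<2$.

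**Definition 3.** Let $A\subseteq\Omega^*$ be measurable. An *$A$-test* is a sequence $\phi_t\in[0,1]$, with $\phi_t$ a measurable function of $\omega_0,\dots,\omega_{t-1}$, such that for every $k$ and every realization
$$\sum_{t,\,t+1\in I_k}(\phi_{t+1}-\phi_t)^2+\sum_{t\in I_k}\mathbf 1\{\omega_t\in A\}\,\phi_t^2\le1.\tag{4}$$
The set $A$ is *pinning almost surely* (respectively, *in probability*) if every $A$-test satisfies
$$Z_k(\phi):=\sum_{t\in I_k}\alpha_t\phi_t\longrightarrow0$$
almost surely (respectively, in probability).

One may picture $\phi$ as a string loaded with the weights $\alpha_t$ and pulled toward zero at each visit to $A$. Pinning means that a string of bounded energy, which cannot foresee the visits, has vanishing average sag. The definition does not involve $f$, $T$, $\mathcal H$, $\beta$ or $\eta$.

### 4.1 Almost Sure Convergence

**Theorem 1.** *(i) Consider Problem 1 under Assumptions 2 and 3. If every $A\in\mathcal K$ is pinning almost surely, then (3) converges almost surely from every initial point.*

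*(ii) Let $\Omega^*$ be finite, and suppose a nonempty $A\subseteq\Omega^*$ is not pinning almost surely. Then almost sure convergence fails for some instance of Problem 1 in $\ell^2$ and some initial point. In this instance:*

- *$f(x)=\|x-e\|^2/(4\beta)$ for a unit vector $e$;*
- *each $T(a,\cdot)$ is continuous and has $0$ as its only fixed point;*
- *$A$ rejects every nonzero point.*

*Consequently, for finite $\Omega^*$ and given $\mathcal K$, algorithm (3) converges almost surely for all problems satisfying Assumptions 2 and 3 and all initial points if and only if every $A\in\mathcal K$ is pinning almost surely.*

The instance in (ii) is fixed before the modes are drawn. It meets the requirements of [1] on the cost, the operator and $\beta$.

*Proof.* Write $r_t=\|x_t-T(\omega_t,x_t)\|$. Part (i) takes three steps.

*Step 1.* The iterates are uniformly bounded. Moreover, there is a deterministic $C\ge1$ such that
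$$\sum_{t\in I_k}\big(r_t^2+\|x_{t+1}-x_t\|^2\big)\le C\quad\text{for all }k\tag{5}$$
(Lemma 3 in Appendix A).

*Step 2.* For $A\in\mathcal K$, define
$$\psi_A(x)=\min\Big\{1,\ \inf_{a\in A,\ y\in\mathcal H}\big(\|x-y\|+\|y-T(a,y)\|\big)\Big\}.$$
This function is 1-Lipschitz, and $\psi_A(x_t)\le r_t$ when $\omega_t\in A$. By (5), $\psi_A(x_t)/\sqrt C$ is an $A$-test. Hence, almost surely,
$$\sum_{t\in I_k}\alpha_t\psi_A(x_t)\to0\quad\text{for every }A\in\mathcal K.\tag{6}$$

*Step 3.* Property (6) implies $\operatorname{dist}(x_t,S)\to0$ (Lemma 4 in Appendix B).

Part (ii) is Lemma 5 in Appendix C. ∎

### 4.2 Mean Square Convergence

**Theorem 2.** *Theorem 1 remains true when "pinning almost surely" is replaced by "pinning in probability" and almost sure convergence is replaced by $E[\operatorname{dist}(x_t,S)^2]\to0$.*

*Proof.* Step 2 now gives (6) in probability. Lemmas 4 and 5 cover this case as well. ∎

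### 4.3 Independent and Stationary Switching

Suppose first that the modes are independent, and put $p_t=\Pr(\omega_t\in A)$. Deterministic schedules are included. Let $M_k$ be the tridiagonal symmetric matrix of the quadratic form
$$q_k(u)=\sum_{t,\,t+1\in I_k}(u_{t+1}-u_t)^2+\sum_{t\in I_k}p_tu_t^2 .$$
If $p_t=0$ throughout $I_k$, set $h_t=\infty$ there. Otherwise define $h$ on $I_k$ by $M_kh=(\alpha_t)_{t\in I_k}$.

**Theorem 3.** *For independent modes, $A$ is pinning in probability if and only if*
$$\Sigma_k:=\sum_{t\in I_k}\alpha_t\min\{1,h_t\}\longrightarrow0.$$
*In particular, this holds if $\alpha_t=o(p_t)$ and fails if $p_t=O(\alpha_t)$.*

*Proof.* See Appendix D.

**Theorem 4.** *(i) If $\{\omega_t\}$ is stationary and visits $A$ almost surely, then $A$ is pinning in probability.*

*(ii) If, in addition, $\alpha_t$ is nonincreasing and $\sup_t t\alpha_t<\infty$, then $A$ is pinning almost surely.*

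*(iii) Suppose $\alpha_t$ is nonincreasing and $\sup_t t\alpha_t=\infty$. Then there is a stationary ergodic sequence of two recurring modes for which, with probability one, (3) fails to converge on the two-agent problem of Example 1.*

*Proof.* See Appendix E.

**Remark 2.** The steps $\alpha_t=(1+t)^{-\zeta}$, $0<\zeta\le1$, are proposed in [1]. Under stationary switching that visits every $A\in\mathcal K$, all of them give mean square convergence. Only $\zeta=1$ gives almost sure convergence for every such law.

### 4.4 Distributed Optimization

In finite dimension there is a simpler exact condition. Let $F_a$ be the fixed point set of $T(a,\cdot)$, and define
$$\tau_t=\inf\Big\{u\ge t:\ \bigcap_{s=t}^uF_{\omega_s}=F\Big\},\qquad G_t=\sum_{s=t}^{\tau_t}\alpha_s\in[0,\infty].$$

**Theorem 5.** *Let $\dim\mathcal H<\infty$ and let $\Omega^*$ be finite. Suppose each $T(a,\cdot)$ is continuous and satisfies the inequality in (1) for all $z\in F_a$. Then the following are equivalent:*

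*(a) algorithm (3) converges almost surely for every $f$ satisfying Assumption 2 and every initial point;*

*(b) $G_t\to0$ almost surely.*

*The equivalence also holds with mean square convergence in (a) and convergence in probability in (b).*

*Proof.* See Appendix F.

For problem (2), agent $i$ runs (3) using $g_{i,t}\in\partial f_i(x_{i,t})$:
$$x_{i,t+1}=\alpha_t(x_{i,t}-\beta g_{i,t})+(1-\alpha_t)\Big((1-\eta)x_{i,t}+\eta\sum_j\mathcal W_{ij}(\omega_t,x_t)x_{j,t}\Big).\tag{7}$$
If every $f_i$ satisfies Assumption 2, so does $f$. The quadratic costs used for necessity in Appendix F are separable across agents. Section 3 and Theorem 5 therefore give the following.

**Corollary 1.** *Under Assumption 1, let $G_t$ be the total step size spent from time $t$ until the graphs seen since $t$ have a connected union, with directions ignored. Algorithm (7) converges almost surely, for all costs $f_i$ satisfying Assumption 2 and all initial points, if and only if $G_t\to0$ almost surely. It converges in mean square for all of them if and only if $G_t\to0$ in probability.*

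**Remark 3.** Reference [1] also allows link weights to vanish at some states. The operator is then still continuous and satisfies (1), so the sufficient conditions of Theorems 1–4 apply to it.

## 5 Examples

**Example 1** (recurrence is not enough). Take two scalar agents with $f(x)=\frac12\|x-z\|^2$, where $z=(1,-1)$. When their link is on, all four weights equal $1/2$. When it is off, $\mathcal W=I_2$. The solution is $x^*=0$.

During an outage, (3) reads
$$x_{t+1}-z=(1-\beta\alpha_t)(x_t-z).$$
A late outage of total step size at least $1$ thus multiplies $\|x_t-z\|$ by at most $e^{-\beta}$. If such outages begin at arbitrarily late times, then $\|x_t-z\|$ cannot tend to $\sqrt2$. Hence $x_t\not\to x^*$.

Now switch the link on exactly during the even blocks. Both modes occur infinitely often, and for $\beta\in(0,2)$ all hypotheses of the two convergence theorems of [1] hold. Both conclusions fail, for every admissible step sequence.

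The proof in [1] breaks in its Appendix C. There a strict inequality is carried to a limit, and $r_t\to0$ is taken to imply convergence of $x_t$.

**Example 2** (predictability and dimension matter). Let $\alpha_t=(1+t)^{-\zeta}$, with $0<\zeta\le1$, and let $0<\sigma<1$.

If $A$ is visited independently with probability $(1+t)^{-\sigma}$, Theorem 3 shows that it is pinning in probability exactly when $\sigma<\zeta$.

Suppose instead that $A$ is visited at the deterministic times $\lfloor j^{1/(1-\sigma)}\rfloor$, which have the same order of frequency. Then $A$ is pinning exactly when $\sigma<\zeta/2$. To see this, note that $I_k$ has length of order $n_k^\zeta$, and nearby visits have spacing of order $n_k^\sigma$.

- If $2\sigma<\zeta$, apply (13) of Appendix E with $L$ a large multiple of $n_k^\sigma$.
- If $2\sigma\ge\zeta$, let $\delta_t$ be the distance from $t$ to the nearest visit, and put $\phi_t=c\min\{1,\delta_t(1+n_k)^{-\sigma}\}$ on $I_k$. For small $c>0$ this satisfies (4). It is bounded away from zero on the middle third of every late gap. These thirds carry a fixed fraction of the total step size, so $Z_k(\phi)\not\to0$.

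If the link in Example 1 is on at these same deterministic times, Corollary 1 gives the larger range $\sigma<\zeta$.

## 6 Conclusions and Future Work

Convergence of (3) is governed by the pinning condition, which compares the switching with the step sizes. For finitely many modes this condition is exact under every law. On state-dependent networks, the exact requirement is that the step size spent waiting for connectivity tends to zero.

The converse in Theorem 1 concerns the quasi-nonexpansive class, and narrower classes in infinite dimension may admit weaker conditions. We also leave open convergence to a single point when $S$ is not a singleton, and the removal of double stochasticity.

## Appendix A

Put $\lambda_t=(1-\alpha_t)\eta$ and $V(x)=\operatorname{dist}(x,S)^2$. Then (3) becomes
$$x_{t+1}=x_t+\lambda_t(T(\omega_t,x_t)-x_t)-\alpha_t\beta g_t.\tag{8}$$

**Lemma 3.** *Under Assumption 2, there are a ball $B$ and a constant $C\ge1$, both independent of the realization, such that $x_t\in B$, $\beta\|g_t\|\le C$, (5) holds, and*
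$$V(x_{t+1})\le V(x_t)-2\beta\alpha_t(f(x_t)-f^*)+C\alpha_t^2.\tag{9}$$

*Proof.* For $g\in\partial f(x)$ we have $f(x)\le f(0)+\|g\|\|x\|$. Together with Assumption 2(i), this shows that $f$ and $\partial f$ are bounded on bounded sets.

Let $z\in S$. Inequality (1) gives $2\langle x_t-z,T(\omega_t,x_t)-x_t\rangle\le-r_t^2$. With $\nu=1-\sqrt\eta$, Young's inequality and $\lambda_t\le\eta$ give
$$\|x_{t+1}-x_t\|^2\le\sqrt\eta\,\lambda_tr_t^2+\nu^{-1}\alpha_t^2\beta^2\|g_t\|^2 .\tag{10}$$
Expanding the square and using the subgradient inequality, we obtain
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\nu\lambda_tr_t^2-2\beta\alpha_t(f(x_t)-f^*)+\nu^{-1}\alpha_t^2\beta^2\|g_t\|^2.\tag{11}$$

Once $\alpha_t\beta K\le\nu$, the last two terms sum to at most $\beta\alpha_t(1-\inf f+2f^*-f(x_t))$. By coercivity, this is nonpositive outside a fixed ball about $z$. Also, one step of (8) maps bounded sets into bounded sets, uniformly in $t$ and in the mode. Hence all iterates lie in a deterministic ball $B$, and the $g_t$ are uniformly bounded.

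Taking $z$ to be the projection of $x_t$ onto $S$ in (11) gives (9). Summing (11) over $I_k$ with $z$ fixed bounds $\sum_{I_k}\lambda_tr_t^2$ uniformly. We have $\lambda_t\ge\eta/2$ for all but finitely many $t$, and $r_t$ is uniformly bounded. So $\sum_{I_k}r_t^2$ is uniformly bounded, and (10) gives (5). ∎

## Appendix B

**Lemma 4.** *Let Assumptions 2 and 3 hold. If (6) holds almost surely, then $V(x_t)\to0$ almost surely. If (6) holds in probability, then $E[V(x_t)]\to0$.*

*Proof.* List $\mathcal K$ as $A_1,A_2,\dots$, with repetitions if necessary. Define
$$\Psi_n=\sum_{i\le n}\psi_{A_i},\qquad Q_n=2\beta(f-f^*)+n\Psi_n .$$
The functions $Q_n$ are nondecreasing in $n$.

*Claim.* If $y_n\in B$ and $\limsup_nQ_n(y_n)\le0$, then along a subsequence $f(y_n)\to f^*$ and $V(y_n)\to0$.

Since $f$ is bounded below, $\Psi_n(y_n)\to0$. Thus $\psi_A(y_n)\to0$ for each $A\in\mathcal K$. Pass to a subsequence with $y_n\rightharpoonup y$. By the definition of $\psi_A$, no $A\in\mathcal K$ rejects $y$, so $y\in F$. Therefore
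$$f^*\le f(y)\le\liminf f(y_n)\le\limsup f(y_n)\le f^*.$$
Hence $y\in S$, and Assumption 2(ii) gives $y_n\to y$. This proves the claim.

Fix $\varepsilon>0$. By the claim, there is an $N$ such that $Q_N\ge1/N$ on $B\cap\{V\ge\varepsilon/2\}$. Choose $c\in(0,1]$ with $c\sup_BV\le1/N$. By the claim and monotonicity, there is an $n\ge N$ such that $Q_n\ge-c\varepsilon/2$ on all of $B$. The two bounds together give
$$Q_n(x)\ge c\,(V(x)-\varepsilon)\qquad(x\in B).$$

Put $Y_t=\max\{V(x_t)-\varepsilon,0\}$. By (9),
$$Y_{t+1}\le(1-c\alpha_t)Y_t+n\alpha_t\Psi_n(x_t)+C\alpha_t^2 .$$
Let $\xi_k$ be the sum of the last two terms over $I_k$. Then
$$Y_{n_{k+1}}\le e^{-c}Y_{n_k}+\xi_k,\qquad Y_t\le Y_{n_k}+\xi_k\quad(t\in I_k).$$

The $\xi_k$ are uniformly bounded, and $\sum_{I_k}\alpha_t^2\to0$. In the first case $\xi_k\to0$ almost surely, so $Y_t\to0$ almost surely. In the second case $E[\xi_k]\to0$, so $E[Y_t]\to0$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

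## Appendix C

**Lemma 5.** *Let $\Omega^*$ be finite, let $A\ne\emptyset$, and let $\phi$ be an $A$-test. Suppose $Z_k(\phi)$ does not tend to zero almost surely (respectively, in probability). Then there are an instance as in Theorem 1(ii) and an initial point for which $x_t$ does not tend to zero almost surely (respectively, in probability).*

*Proof.* We construct the trajectories first, and then an operator that produces them. Let $\mathcal H$ have an orthonormal basis consisting of $e$ and one vector $e_w$ for each finite word $w$ over $\Omega^*$. For the stated cost, $\beta\nabla f(x)=(x-e)/2$.

*Directions.* Let $\omega|s$ be the word formed by the first $s$ modes, and put
$$\Gamma_t=\sum_{s=0}^t(t+1-s)\,e_{\omega|s},\qquad\gamma_t=\Gamma_t/\|\Gamma_t\|.$$
We have $\|\Gamma_t\|^2\ge(t+1)^3/3$ and $\|\Gamma_{t+1}-\Gamma_t\|^2=t+2$. Consequently $\|\gamma_{t+1}-\gamma_t\|\le5/(t+1)$, and each coordinate of $\gamma_t$ is at most $\sqrt{3/(t+1)}$. The support of $\gamma_t$ determines $\omega|t$.

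Set $D=10/\eta$, $\kappa=1/(4D)$ and $\epsilon_t=\sup_{s\ge t}\alpha_s^{1/3}$. Define
$$\theta_t=\kappa(\phi_t+\epsilon_t),\qquad v_t=\sin\theta_t\,e+\cos\theta_t\,\gamma_t,$$
$$b_t=\|v_{t+1}-v_t\|^2+\kappa^2\phi_t^2\,\mathbf 1\{\omega_t\in A\}.$$
Then $v_t$ is a unit vector, $b_t>0$, $\cos\theta_t\ge1/2$, and $\sin\theta_t\ge\theta_t/2$. Also
$$\|v_{t+1}-v_t\|\le|\theta_{t+1}-\theta_t|+5/(t+1).$$
By (4) and the monotonicity of $\epsilon_t$, there is a deterministic $C_1$ with $\sum_{I_k}b_t\le C_1$ for all $k$. Put $c_0=\exp(-8-4DC_1)$ and $c_1=c_0\kappa/8$.

Choose $t_0=n_{k_0}$ so large that, for all $t\ge t_0$,
$$\alpha_t\le\tfrac14,\qquad \tfrac5{t+1}\le\kappa,\qquad 2D\alpha_t^{1/3}\le c_1^2 .$$
For these $t$ we have $\sqrt{b_t}\le4\kappa=1/D$, and hence $Db_t\le1/10$.

*Radii.* Set $R_{t_0}=1$ and, for $t\ge t_0$,
$$R_{t+1}=(1-\alpha_t-Db_t)R_t+\tfrac14\alpha_t\sin\theta_t,\qquad x_t=R_tv_t .$$
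Then $0<R_t\le1$, and $x_t$ depends only on $\omega|t$.

Since $1-u\ge\exp(-2u)$ on $[0,1/2]$, any product of the factors $1-\alpha_t-Db_t$ within two consecutive blocks is at least $c_0$. Thus $R_t\ge c_0$ on $I_{k_0}$, and
$$R_t\ge c_1\big(Z_k(\phi)+\epsilon_t\big)\qquad(t\in I_{k+1},\ k\ge k_0).\tag{12}$$
In particular, $R_t^2\ge c_1^2\alpha_t^{2/3}\ge2D\alpha_t$ for all $t\ge t_0$.

*Required operator values.* Define
$$u_t=x_{t+1}-x_t+\tfrac{\alpha_t}2(x_t-e),\qquad y_t=x_t+u_t/\lambda_t .$$
Equation (8) holds if $T(\omega_t,x_t)=y_t$. The recursion for $R_t$ gives
$$\langle v_t,u_t\rangle\le R_{t+1}-R_t+\tfrac{\alpha_t}2(R_t-\sin\theta_t)\le-\big(\tfrac{\alpha_t}2+Db_t\big)R_t,$$
$$\|u_t\|\le|R_{t+1}-R_t|+R_t\sqrt{b_t}+\alpha_t\le2\alpha_t+2R_t\sqrt{b_t}.$$
Using $\lambda_t\ge\eta/2$ and $R_t^2\ge2D\alpha_t$, we obtain
$$\begin{aligned}\lambda_t(\|y_t\|^2-\|x_t\|^2)&=2\langle x_t,u_t\rangle+\|u_t\|^2/\lambda_t\\&\le-(\alpha_t+2Db_t)R_t^2+\tfrac85D(\alpha_t^2+b_tR_t^2)\le-b_tR_t^2 .\end{aligned}$$
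Since $\lambda_t\le1$, it follows that $\|y_t\|^2\le(1-b_t)\|x_t\|^2$.

*Initial segment.* There are finitely many words of length $t_0$. For one of them, say $w_0$, the sequence $Z_k(\phi)\mathbf 1\{\omega|t_0=w_0\}$ fails to tend to zero in the sense considered. Keep only the points $x_t$ whose words extend $w_0$.

For $t<t_0$, set $y_t=0$ and $b_t=1$ for every mode. Determine $x_{t_0-1},\dots,x_0$ backward from
$$x_{t+1}=(1-\lambda_t-\alpha_t/2)x_t+\alpha_te/2 .$$
The coefficient of $x_t$ lies in $(0,1)$. So the components of $x_0,\dots,x_{t_0}$ orthogonal to $e$ are distinct positive multiples of $\gamma_{t_0}$.

Call all these points *nodes*. They are distinct and nonzero. Each node $x$ and mode $a$ now have assigned values $y(x,a)$ and $b(x,a)>0$ satisfying
$$\|y(x,a)\|^2\le(1-b(x,a))\|x\|^2.$$

*The operator.* Along any sequence of distinct nodes, the time index tends to infinity. The component orthogonal to $e$ then tends weakly to zero, and its norm is at least half the norm of the node. Hence the nodes can accumulate in norm only at $0$.

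We may therefore surround the nodes by disjoint closed balls $B_x$ that avoid $0$, with radius at most $1/(t+1)$ at time $t$. This family is locally finite away from $0$. Let $\chi_x:B_x\to[0,1]$ be continuous, equal to $1$ at $x$ and to $0$ on the boundary. Define
$$T(a,z)=\chi_x(z)\frac{\|z\|}{\|x\|}\,y(x,a)\quad(z\in B_x),\qquad T(a,z)=0\quad\text{elsewhere}.$$
Then $\|T(a,z)\|<\|z\|$ for $z\ne0$. Each $T(a,\cdot)$ is continuous and has $0$ as its only fixed point, and (1) holds.

*Rejection.* Suppose $a_n\in A$, $z_n\rightharpoonup z$ and $z_n-T(a_n,z_n)\to0$. After passing to a subsequence, one of two cases occurs.

1. The $z_n$ all lie outside the balls, or all lie in one ball. Then $\|T(a_n,z_n)\|\le q\|z_n\|$ for a fixed $q<1$, so $z=0$.
2. The $z_n$ lie in distinct balls. Their centers then converge weakly to $z$, so $z\in\mathbb Re$. Write $R,b,\phi,\epsilon$ for the quantities attached to the $n$th center and to $a_n$. The residual is at least $\|z_n\|(1-\sqrt{1-b})\ge\|z_n\|b/2$, so $Rb\to0$. Since $b\ge\kappa^2\phi^2$ and $R\le1$, we get $R\phi\to0$. The $e$-coordinates of the centers lie between $0$ and $\kappa R(\phi+\epsilon)\to0$. Again $z=0$.

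Thus $A$ rejects every nonzero point.

Finally, start (3) at $x_0$. On the event $\omega|t_0=w_0$, it follows the constructed trajectory. By (12), $\|x_{n_{k+1}}\|\ge c_1Z_k(\phi)$ on that event, which proves the lemma. ∎

## Appendix D

*Proof of Theorem 3.* Suppose first that $p_t$ does not vanish identically on $I_k$. Lemma 1 gives $h>0$ there. For every real vector $u$,
$$(u_{t+1}-u_t)^2\ge(h_{t+1}-h_t)\Big(\frac{u_{t+1}^2}{h_{t+1}}-\frac{u_t^2}{h_t}\Big).$$
Summing and using $M_kh=\alpha$ gives
$$q_k(u)\ge\langle M_kh,u^2/h\rangle=\sum_{t\in I_k}\alpha_tu_t^2/h_t .$$
For $\bar h=\min\{1,h\}$, a term-by-term comparison gives $q_k(\bar h)\le\langle M_kh,\bar h\rangle=\Sigma_k\le2$. The bounds $q_k(u)\ge\sum\alpha_tu_t^2/h_t$ and $q_k(\bar h)\le2$ also hold trivially when $h=\infty$.

*Sufficiency.* Let $\phi$ be an $A$-test, and put $u_t=E[\phi_t]$. Since $\phi_t$ is independent of $\omega_t$, Jensen's inequality and (4) give $q_k(u)\le1$. By Cauchy–Schwarz and $1/\bar h\le1+1/h$,
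$$\big(E[Z_k(\phi)]\big)^2\le\Sigma_k\sum_{t\in I_k}\alpha_tu_t^2/\bar h_t\le3\Sigma_k .$$

*Necessity.* On $I_k$, let $\phi_t=\bar h_t/3$ as long as
$$\sum_{n_k\le s<t}\mathbf 1\{\omega_s\in A\}\bar h_s^2\le4,$$
and let $\phi_t=0$ afterward. The two sums in (4) are at most $(2+1)/9$ and $(4+1)/9$, so $\phi$ is an $A$-test. The displayed sum, taken over the whole block, has mean at most $2$. By Markov's inequality, the cutoff is never triggered with probability at least $1/2$. Hence $E[Z_k(\phi)]\ge\Sigma_k/6$.

Since $0\le Z_k\le2$, these two bounds prove the equivalence. Finally, $M_k$ maps the all-ones vector to $(p_t)$. By Lemma 1, $\alpha_t\le cp_t$ on $I_k$ implies $h\le c$ there, and $\alpha_t\ge cp_t$ implies $h\ge c$. This gives the last assertion. ∎

## Appendix E

*Proof of Theorem 4.* Fix an integer $L\ge1$. Put $\bar\alpha_k=\max_{I_k}\alpha_t$ and $X_t=\mathbf 1\{\omega_t,\dots,\omega_{t+L-1}\notin A\}$. We first show that, under any law, every $A$-test satisfies
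$$Z_k(\phi)\le L\sqrt{2\bar\alpha_k}+L\bar\alpha_k+\sum_{t\in I_k}\alpha_tX_t.\tag{13}$$

Call $t$ *good* if $\{t,\dots,t+L-1\}$ lies in $I_k$ and contains a visit $u$ to $A$. For such $t$,
$$\phi_t^2\le L\Big(\phi_u^2+\sum_{s=t}^{u-1}(\phi_{s+1}-\phi_s)^2\Big).$$
Each term of (4) is used by at most $L$ good times, so $\sum_{\rm good}\phi_t^2\le L^2$. By Cauchy–Schwarz, the good times contribute at most $L\sqrt{2\bar\alpha_k}$ to $Z_k(\phi)$. Every other time is among the last $L$ of the block or has $X_t=1$. This proves (13).

*(i)* Stationarity and (13) give $\limsup_kE[Z_k(\phi)]\le2E[X_0]$. The right side tends to zero as $L\to\infty$.

*(ii)* Let $\bar X$ be the limit in Lemma 2, and put $U_t=\sum_{s<t}(X_s-\bar X)$. Then $U_t=o(t)$ almost surely. Summation by parts and monotonicity of $\alpha_t$ give, for $k\ge1$,
$$\Big|\sum_{t\in I_k}\alpha_t(X_t-\bar X)\Big|\le\Big(2n_k\alpha_{n_k}+\sum_{t\in I_k}\alpha_t\Big)\sup_{t\ge n_k}\frac{|U_t|}t\longrightarrow0 .$$
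By (13), $\limsup_kZ_k(\phi)\le2\bar X$ almost surely. Hence $E[\limsup_kZ_k(\phi)]\le2E[X_0]$, and we let $L\to\infty$.

*(iii)* Choose times $s_j\uparrow\infty$, $j\ge1$, with $s_j\alpha_{s_j}\ge4^j$ and with $L_j=\lceil1/\alpha_{s_j}\rceil+1$ strictly increasing. Then $L_j\le3s_j4^{-j}$.

Define an interarrival law by assigning probability $2^{-j}/L_j$ to $L_j$ and the remaining probability to $1$. Its mean is at most $2$. Switch the link of Example 1 on at the points of the corresponding stationary renewal process. This sequence is ergodic, because it is a function of the stationary, irreducible, positive recurrent chain that records the time to the next renewal.

Consider the interarrival intervals with indices in $(s_j/8,s_j/4]$. The probability that none has length $L_j$ is at most
$$\exp\big(-(s_j/8-1)2^{-j}/L_j\big)\le\exp(1-2^j/24).$$
This is summable, so almost surely one of them has length $L_j$ for every large $j$. By the strong law of large numbers, these intervals lie in $[s_j/8-1,s_j]$ for all large $j$.

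Each such interval contains an outage of total step size at least $(L_j-1)\alpha_{s_j}\ge1$. By Example 1, convergence fails almost surely. ∎

## Appendix F

*Proof of Theorem 5.* **Sufficiency.** Assumption 3 holds with the singletons of $\Omega^*$, and $\psi_A(x)\le\min\{1,\operatorname{dist}(x,F)\}$. By Lemma 4, it suffices to prove (6).

We claim that for every $\varepsilon>0$ there is a $\delta\in(0,1)$ such that, for all times and realizations,
$$G_t\le\delta\ \text{ and }\ \max_{t\le s\le\tau_t}r_s\le\delta\quad\Longrightarrow\quad\operatorname{dist}(x_t,F)\le\varepsilon.\tag{14}$$

Suppose not. By compactness, there are violations with $\delta\to0$ whose starting points $x_t$ converge to some $\bar x\notin F$. Continuity and finiteness of $\Omega^*$ give a $\varrho>0$ such that $\|x-T(a,x)\|\ge\varrho$ whenever $\|x-\bar x\|\le\varrho$ and $\bar x\notin F_a$.

Take a violation with $\delta<\varrho$ and $\|x_t-\bar x\|+C\delta\le\varrho$. If $s\in[t,\tau_t]$ and $\|x_s-\bar x\|\le\varrho$, then $r_s\le\delta$ forces $\bar x\in F_{\omega_s}$. In that case (8) gives
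$$\|x_{s+1}-\bar x\|\le\|x_s-\bar x\|+C\alpha_s.$$
By induction, $\bar x\in F_{\omega_s}$ for all $s\in[t,\tau_t]$. Thus $\bar x\in F$, a contradiction. This proves (14).

Fix $\theta\in(0,\delta]$. Suppose $t\in I_k$, $G_t\le\theta$ and $\operatorname{dist}(x_t,F)>\varepsilon$. By (14), there is a $u\ge t$ with $r_u>\delta$ and $\sum_{s=t}^u\alpha_s\le\theta$. This $u$ lies in $I_k\cup I_{k+1}$, which by (5) contains at most $2C/\delta^2$ times with $r_u>\delta$. The times $t$ associated with a given $u$ have total step size at most $\theta$. Therefore
$$\sum_{t\in I_k}\alpha_t\psi_A(x_t)\le2\varepsilon+\frac{2C\theta}{\delta^2}+\sum_{t\in I_k}\alpha_t\mathbf 1\{G_t>\theta\}.$$
The last sum tends to zero almost surely if $G_t\to0$ almost surely, and in mean if $G_t\to0$ in probability. Letting $k\to\infty$, then $\theta\to0$, and then $\varepsilon\to0$ proves (6).

**Necessity.** For each nonempty $J\subseteq\Omega^*$ with $\bigcap_{a\in J}F_a\ne F$, choose $z_J\in\big(\bigcap_{a\in J}F_a\big)\setminus F$. Let $x_t^J$ be the iterates for the cost $\frac12\|x-z_J\|^2$, started at $0$. By hypothesis,
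$$\|x_t^J-z_J\|\to\operatorname{dist}(z_J,F)>0\tag{15}$$
almost surely or in probability, according to the case.

Fix $\theta>0$, and let $t'$ be the least integer with $\sum_{s=t}^{t'-1}\alpha_s\ge\theta$. This time is deterministic. If $t$ is large and $G_t>2\theta$, then $\tau_t\ge t'$. So the modes $\omega_t,\dots,\omega_{t'-1}$ form one of the sets $J$ above. For $t\le s<t'$, (8) gives
$$x^J_{s+1}-z_J=(1-\lambda_s-\beta\alpha_s)(x_s^J-z_J)+\lambda_s\big(T(\omega_s,x_s^J)-z_J\big).$$
For large $t$ the coefficients are nonnegative, and hence
$$\|x_{t'}^J-z_J\|\le e^{-\beta\theta}\|x_t^J-z_J\|.$$

There are finitely many sets $J$. By (15), in the almost sure case this contraction occurs for only finitely many $t$. In the mean square case its probability tends to zero. Since $\theta$ was arbitrary, $G_t\to0$ in the corresponding sense. ∎
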